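\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{On Unique Nash Equilibria in Polymatrix Games:\\ A Proof by Pairs and One Triple}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Bailey's characterization of uniqueness in unconstrained polymatrix games.
Almost every coordination or general game has a unique Nash equilibrium exactly when no agent controls more than half of the coordinates, and for zero-sum games the number of coordinates must also be even.
One construction handles all three classes, and its invertibility reduces to a $2\times2$ and a $3\times3$ determinant.
We also give a direct proof of Bailey's result that time-averaged gradient descent selects the equilibrium closest to its starting point.
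\end{abstract}

\section{Introduction}

Aumann singled out two-agent zero-sum games for the sharpness of their predictions \cite{Aumann}.
Bailey \cite[Theorems 2--4]{Bailey} determined when unconstrained polymatrix games, which allow any number of agents, predict a single outcome.
Suppose that agent $i$ controls $k_i$ of the $K$ coordinates of a strategy profile.
Then almost every coordination or general game has a unique Nash equilibrium if and only if $k_i\le K/2$ for all $i$, while zero-sum games need in addition that $K$ be even.
In this paper, we give a simpler proof of this characterization.

The substance of the result is that each class meeting these conditions contains an invertible payoff matrix.
For even $K$, Bailey pairs coordinate $w$ with coordinate $w+K/2$.
For odd $K$, Bailey uses a second matrix, which links all $K$ coordinates in one cycle, and evaluates its determinant by identifying the permutations that contribute and counting their inversions.
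A theorem on zero sets of real analytic functions \cite{Mityagin} then leads from these examples to almost every game.

The existence of such matrices also follows from earlier work on matrix completion.
The largest rank of a matrix with prescribed diagonal blocks is given by Cohen, Johnson, Rodman, and Woerdeman \cite{CJRW}, and in the symmetric and skew-symmetric cases by Rubei \cite[Theorems 5 and 9]{Rubei}.
Rubei's proofs, which allow nonzero blocks, use induction on the number of blocks and normal forms under congruence, with several cases at each step.
A third route goes through graphs.
Determinants with a prescribed pattern of zeros are governed by perfect matchings in the skew-symmetric case \cite{Tutte} and by covers with disjoint edges and cycles in the symmetric case \cite{Harary,Grood}.
The relevant graph here is complete multipartite, and its maximum matchings are known \cite{Sitton}.

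\subsection{Our Contributions}

We let two coordinates interact when they are congruent modulo $\lfloor K/2\rfloor$ (Proposition \ref{prop:example}).
As shown in Figure \ref{fig:classes}, this splits the game into independent pairs and at most one triple.
Invertibility is therefore a computation with matrices of order two and three, however large the game is.
The characterization follows for all three classes at once (Theorem \ref{thm:main}), with no expansion over permutations, induction, normal form, or matching theorem.
The theorem on analytic functions is not needed either, since it is enough to count roots on the lines parallel to our example (Lemma \ref{lem:lines}).
Beyond elementary algebra, the proof uses only Fubini's theorem.

The theorem, the reduction to invertibility, and the plan of exhibiting one game are from \cite{Bailey}, and for even $K$ our matrix is Bailey's.
What changes is the odd case, which is the longest computation there: the extra coordinate just joins one of the pairs.
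The supporting ideas are standard.
Grouping by residues is a form of McNaughton's wrap-around rule in scheduling \cite{McNaughton}, slicing a zero set by lines is folklore, and a dimension count like the one in Proposition \ref{prop:necessary} appears in \cite{Rubei}.

Finally, we recover Bailey's result on learning dynamics \cite[Theorem 6]{Bailey} from a closed formula for the time-average (Theorem \ref{thm:dynamics}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=2.5pt}]
\foreach \w/\shade in {1/0,2/0,3/0,4/30,5/30,6/70,7/70}
  {\node[fill=gray!\shade] (v\w) at (1.2*\w,0) {$\w$};}
\draw[thick,red] (v1) to[bend left=30] (v4);
\draw[thick,red] (v4) to[bend left=30] (v7);
\draw[thick,red] (v1) to[bend left=42] (v7);
\draw[thick] (v2) to[bend right=35] (v5);
\draw[thick] (v3) to[bend right=35] (v6);
\end{tikzpicture}
\caption{The construction for $k=(3,2,2)$, with one shade per agent.
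The residue classes modulo $3$ are $\{1,4,7\}$, $\{2,5\}$, and $\{3,6\}$, and no agent appears twice in any of them.}
\label{fig:classes}
\end{figure}

\section{Notation}

We follow the notation of \cite{Bailey}.
There are $n\ge2$ agents, and agent $i\in[n]:=\{1,\dots,n\}$ may choose any $x_i\in\mathbb{R}^{k_i}$, where $k_i\ge1$.
The profile $x=(x_1,\dots,x_n)$ has $K=\sum_i k_i$ coordinates, and those of each agent are consecutive.
Given payoff matrices $A^{(ij)}\in\mathbb{R}^{k_i\times k_j}$ and costs $b_i\in\mathbb{R}^{k_i}$, agent $i$ maximizes
\begin{equation}
x_i^\intercal\Big(\sum_{j\ne i}A^{(ij)}x_j-b_i\Big).\tag{Utility}
\end{equation}
We stack the costs into $b\in\mathbb{R}^K$, assemble the blocks $A^{(ij)}$ into a $K\times K$ matrix $A$ with $A^{(ii)}=0$, and denote the game by $G=(n,k,A,b)$.
A profile is a \textit{Nash equilibrium} if no agent gains by deviating alone.

For fixed $k$, we consider three classes of matrices with zero diagonal blocks:
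\begin{itemize}
\item[] \textbf{Zero-Sum:} those with $A^\intercal=-A$.
\item[] \textbf{Coordination:} those with $A^\intercal=A$.
\item[] \textbf{General:} all of them.
\end{itemize}
Each class is a vector space, parametrized by the blocks with $i<j$ in the first two cases and with $i\ne j$ in the third.
``Almost every'' refers to Lebesgue measure on this space, whose null sets do not depend on the choice of basis.

\section{A Roadmap from One Game to Almost Every Game}

In this section, we reduce the problem to finding one invertible matrix in the class.
We begin with the link between uniqueness and invertibility, observed in \cite[Lemmas 1 and 2]{Bailey}.

\begin{lemma}\label{lem:nash}
The Nash equilibria of $G=(n,k,A,b)$ are the solutions of $Ax=b$.
In particular, there is exactly one if and only if $A$ is invertible.
\end{lemma}

\begin{proof}
The utility of agent $i$ is linear in $x_i$, and its coefficient vector is the $i$th block of $Ax-b$.
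If this vector is zero, then every $x_i\in\mathbb{R}^{k_i}$ is optimal, and otherwise none is.
A square linear system has exactly one solution if and only if its matrix is invertible.
\end{proof}

\begin{lemma}\label{lem:lines}
If a vector space $\mathcal{L}$ of real $K\times K$ matrices contains an invertible matrix $W$, then almost every matrix in $\mathcal{L}$ is invertible.
\end{lemma}

\begin{proof}
For each $A\in\mathcal{L}$, the polynomial $t\mapsto\det(A+tW)$ has leading term $t^K\det W\neq0$.
The closed set of singular matrices thus meets each line parallel to $W$ in at most $K$ points.
By Fubini's theorem, applied in a basis of $\mathcal{L}$ containing $W$, this set has measure zero.
\end{proof}

\section{Polymatrix Games}

Fix $k$ and let $\mathcal{L}$ be one of the three classes.
Uniqueness is governed by the following conditions:
\begin{equation}
\begin{gathered}
k_i\le K/2\ \text{ for all } i\in[n],\\
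K \text{ is even if } \mathcal{L} \text{ is the zero-sum class.}
\end{gathered}
\tag{Dimension Conditions}\label{eqn:dim}
\end{equation}
We first check that they are necessary.

\begin{proposition}\label{prop:necessary}
If some $A\in\mathcal{L}$ is invertible, then the \ref{eqn:dim} hold.
\end{proposition}

\begin{proof}
The $k_i$ columns belonging to agent $i$ are linearly independent and, since $A^{(ii)}=0$, are supported on the other agents' $K-k_i$ rows.
Hence $k_i\le K-k_i$.
If $A^\intercal=-A$, then $0\ne\det A=(-1)^K\det A$, so $K$ is even.
\end{proof}

\subsection{A Game Built from Pairs and One Triple}

A single matrix establishes the converse.

\begin{proposition}\label{prop:example}
If the \ref{eqn:dim} hold, then $\mathcal{L}$ contains an invertible matrix.
\end{proposition}

\begin{proof}
Let $m=\lfloor K/2\rfloor$, and let $\varepsilon=-1$ for the zero-sum class and $\varepsilon=1$ otherwise.
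For $u<v$ in $[K]$, set
\begin{equation}
W_{uv}=1\ \text{ and }\ W_{vu}=\varepsilon\quad\text{ if } u\equiv v \pmod m,\tag{Residue Game}
\end{equation}
and let all other entries be zero.
Then $W^\intercal=\varepsilon W$.
The coordinates of agent $i$ are $k_i\le m$ consecutive integers, so no two are congruent and $W^{(ii)}=0$.
Thus $W\in\mathcal{L}$.

The residue classes are the pairs $\{w,w+m\}$ for $w\in[m]$, except that the last coordinate joins the first pair when $K=2m+1$.
Listing rows and columns by residue makes $W$ block diagonal, and its blocks have determinants
\[
\det\begin{bmatrix}0&1\\ \varepsilon&0\end{bmatrix}=-\varepsilon
\qquad\text{and}\qquad
\det\begin{bmatrix}0&1&1\\ \varepsilon&0&1\\ \varepsilon&\varepsilon&0\end{bmatrix}=1+\varepsilon.
\]
The triple occurs only when $K$ is odd, and then $\varepsilon=1$.
Hence $W$ is invertible.
\end{proof}

\subsection{Coordination, General, and Zero-Sum Games}

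We can now prove the characterization, which comprises Theorems 2, 3, and 4 of \cite{Bailey}.

\begin{theorem}[Bailey]\label{thm:main}
Let $\mathcal{L}$ be the coordination, general, or zero-sum class, and let $b\in\mathbb{R}^K$ be arbitrary.
\begin{itemize}
\item If the \ref{eqn:dim} hold, then $G=(n,k,A,b)$ has a unique Nash equilibrium for almost every $A\in\mathcal{L}$.
In particular, this event has probability one under every full-dimensional Gaussian distribution on $\mathcal{L}$.
\item If they fail, then there is no $A\in\mathcal{L}$ for which $G$ has a unique Nash equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:nash}, $G$ has a unique equilibrium exactly when $A$ is invertible.
If the conditions hold, then almost every $A\in\mathcal{L}$ is invertible by Proposition \ref{prop:example} and Lemma \ref{lem:lines}, and a null set has probability zero under any distribution with a density.
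If they fail, then no $A\in\mathcal{L}$ is invertible by Proposition \ref{prop:necessary}.
\end{proof}

\section{Selecting an Equilibrium with Learning Dynamics}

When $A$ is singular, Lemma \ref{lem:nash} gives infinitely many equilibria if $b$ lies in the range of $A$, and none otherwise.
Bailey \cite[Theorem 6]{Bailey} showed that, in a zero-sum game with equilibria, one of them is selected by the time-average of
\begin{equation}
\dot x(t)=Ax(t)-b.\tag{Gradient Descent}\label{eqn:gd}
\end{equation}
That proof first establishes convergence to the set of equilibria and then confines the trajectory to an intersection of hyperplanes.
Both steps can be replaced by the usual proof of von Neumann's mean ergodic theorem \cite{vonNeumann}, commonly attributed to F.~Riesz.
For a related treatment of discrete-time rules, based on a decomposition into planar games, see Xue and Bailey \cite{XueBailey}.

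\begin{theorem}[Bailey]\label{thm:dynamics}
Let $G=(n,k,A,b)$ be a zero-sum game with at least one Nash equilibrium, let $x(t)$ follow \ref{eqn:gd}, and let $x^*$ be the equilibrium closest to $x(0)$ in Euclidean distance.
Then $\frac1t\int_0^t x(s)\,ds=x^*+O(1/t)$ as $t\to\infty$.
\end{theorem}

\begin{proof}
The equilibria form the affine space $x^*+\ker A$, so $x(0)-x^*$ lies in $(\ker A)^\perp=\operatorname{range}A^\intercal=\operatorname{range}A$.
Write $x(0)-x^*=Az$.
Since $\dot x=A(x-x^*)$, we have $x(s)-x^*=e^{sA}Az=\frac{d}{ds}e^{sA}z$, and therefore
\[
\frac1t\int_0^t x(s)\,ds-x^*=\frac{e^{tA}z-z}{t}.
\]
The matrix $e^{tA}$ is orthogonal because $A^\intercal=-A$, so the right side has norm at most $2\|z\|/t$.
\end{proof}

\section{Conclusions}

We have reduced the sufficiency of Bailey's conditions to games with two or three scalar agents.
The condition $k_i\le K/2$ lets us sort the coordinates into pairs and at most one triple so that no agent meets itself.
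In this construction a pair always has a unique equilibrium, while the triple has one for coordination payoffs but not for zero-sum payoffs.
This is the only point at which sufficiency uses the parity condition.

\end{document}
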